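# A SHORT PROOF OF GENERALIZATION BOUNDS FOR GRADIENT-DOMINATED OBJECTIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient dominance allows non-convex training to generalize at a fast rate. For $L$-smooth losses and a $\beta$-gradient-dominated empirical risk, Lei & Ying (2021) bounded the excess risk of any algorithm by $O(L/(n\beta))$ times the best training error plus $O(L/\beta)$ times the optimization error, where $n$ is the sample size. In this paper, we give a short, self-contained proof. Replacing one training example yields a bound with a poor dependence on the optimization error, and continuing gradient descent from the algorithm's output repairs that dependence. The argument needs no stability theorem, no minimizers or projections, and no quadratic growth theorem. It also gives better constants under the weaker condition $L<n\beta$, which is sharp. One numerical constant in the original statement is false as printed, and we correct it.

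## 1 INTRODUCTION

The Polyak-Łojasiewicz (PL) condition, also called gradient dominance, is a standard substitute for strong convexity. Part of its appeal is that it makes proofs short: linear convergence of gradient descent follows in a few lines (Polyak, 1963; Karimi et al., 2016). It is natural to ask for an equally direct account of generalization.

The main theorem of Lei & Ying (2021) controls the testing error of an arbitrary algorithm under this condition. In the notation of Section 3, it states that if $L\le n\beta/4$, then

$$\mathbb E\big[F(\mathbf w_S)-\hat F_S\big]\le\frac{16L\,\mathbb E[\hat F_S]}{n\beta}+c\,\frac L\beta\,\mathbb E\big[F_S(\mathbf w_S)-\hat F_S\big],\tag{1.1}$$

where $c$ is an absolute constant.

Its proof can be improved in three respects. First, it is indirect. The algorithm is run on two neighboring samples, both outputs are projected onto sets of empirical minimizers, and the on-average stability is split into three terms that are estimated separately. Second, it imports the theorem that the PL condition implies quadratic growth. Third, that theorem is quoted with a constant that is too large by a factor of four. As a result, (1.1) is printed with $c=1/2$, which is false, while the argument supports $c=2$.

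Our contributions are as follows.

1. We derive (1.1) with $c=6/5$ from two short estimates, one for replacing an example and one for taking a gradient step. Beyond basic facts about expectations, the only tool is the quadratic upper bound for smooth functions. The complete proof is in Appendix A.

2. The same proof gives a stronger inequality whenever $L<n\beta$. Quadratic examples show that this range cannot be enlarged, that neither numerical constant in the stronger inequality can be lowered, and that (1.1) fails for every $c\le1$.

## 2 RELATED WORK

**Algorithmic stability.** Exchanging a training example for an independent copy is the basic device of stability analysis (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). Charles & Papailiopoulos (2018) studied stability for Lipschitz losses under the PL condition by comparing an output with a nearby minimizer. The closest work is Lei & Ying (2021). In their Eqs. (B.5)–(B.7), they apply the PL inequality of one sample at an exact minimizer for a neighboring sample, and control the gradients by self-bounding (Srebro et al., 2010). Our Lemma A.1 adapts that computation to an arbitrary model.

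**Generalization under gradient dominance.** Nikolakakis et al. (2022) obtain a related bound for symmetric algorithms, again by projecting onto minimizers. Vary et al. (2026) obtain a bound in terms of an effective dimension, assuming bounded gradient covariance. Nguyen-Cung & Nguyen (2026) work with a PL condition on the population risk together with gradient stability. We know of no earlier proof of (1.1) that avoids empirical minimizers.

**Length of descent paths.** Bounding the length of a gradient step by the decrease in the square root of the objective gap is a classical idea of Łojasiewicz (1963); see Absil et al. (2005) for discrete time. It underlies the usual proofs of quadratic growth (Otto & Villani, 2000; Karimi et al., 2016; Rebjock & Boumal, 2023). Lemma A.2 proves this one-step estimate in mean square and compares it directly with the change in population risk. We therefore never need the iterates to converge.

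## 3 MAIN RESULTS

Let $S=(z_1,\dots,z_n)$ consist of independent draws from a distribution $\rho$ on $\mathcal Z$, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a measurable loss. Write

$$F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;z_i),\qquad F(\mathbf w)=\mathbb E_z[f(\mathbf w;z)],\qquad \hat F_S=\inf_{\mathbf w}F_S(\mathbf w).$$

The risk $F$ is finite and the parameter is unconstrained. Both conventions are implicit in the original proof, which differentiates $F$ and sets gradients to zero at minimizers. A *model* is the output $\mathbf v=A(S,\xi)$ of a measurable algorithm whose random seed $\xi$ is independent of $S$.

**Assumption 1** (Smoothness). For every $z$, the gradient of $f(\cdot\,;z)$ is $L$-Lipschitz, where $L>0$.

**Assumption 2** (PL Condition in Expectation). There is $\beta>0$ such that every model $\mathbf v$ satisfies

$$\mathbb E\big[F_S(\mathbf v)-\hat F_S\big]\le\frac1{2\beta}\mathbb E\big[\|\nabla F_S(\mathbf v)\|_2^2\big].\tag{3.1}$$

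These are the assumptions of Lei & Ying (2021). They specify before their Eq. (B.6) that the point in (3.1) may depend on $S$, and they apply it there to a point that also depends on an independent example. Fixed points alone would not suffice (Example 3).

**Theorem 1** (Main Theorem). *Under Assumptions 1 and 2 with $L<n\beta$, every model $\mathbf w_S$ satisfies*

$$\sqrt{\mathbb E\big[F(\mathbf w_S)-\hat F_S\big]}\le\sqrt{\frac{2L\,\mathbb E[\hat F_S]}{n\beta-L}}+\sqrt{\frac L\beta\,\mathbb E\big[F_S(\mathbf w_S)-\hat F_S\big]}.\tag{3.2}$$

*In particular, if $L\le n\beta/4$, then*

$$\mathbb E\big[F(\mathbf w_S)-\hat F_S\big]\le\frac{16L\,\mathbb E[\hat F_S]}{n\beta}+\frac{6L}{5\beta}\,\mathbb E\big[F_S(\mathbf w_S)-\hat F_S\big].\tag{3.3}$$

The left side of (3.3) dominates both the excess risk $\mathbb E[F(\mathbf w_S)]-\inf F$ and the estimation error $\mathbb E[F(\mathbf w_S)-F_S(\mathbf w_S)]$.

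**Remark 1** (Comparison of proofs). Replacing one example gives the desired bound for models whose optimization error tends to zero. Gradient descent takes any model into that regime. Along the way, the square root of $\mathbb E[F-\hat F_S]$ falls at most about $\sqrt{L/\beta}$ times as fast as the square root of the optimization error. These two facts give (3.2). Table 1 lists what is saved.

| Ingredient | Lei & Ying (2021) | This paper |
|---|---|---|
| Stability theorem and three-term decomposition | Theorem A.1(c), Lemma B.2 | not used |
| Projections onto empirical minimizers | throughout | not used |
| Population minimizer | Lemma B.1 | not used |
| PL implies quadratic growth | Lemma B.3, cited | replaced by a one-step estimate, proved here |
| PL on a neighboring sample | at an exact minimizer | at any model |

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to the original paper.

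**Remark 2** (The printed constant). Take $f(w;z)=w^2/2$, $L=\beta=1$, $n\ge4$ and $w_S=1$. Then (1.1) with $c=1/2$ reads $1/2\le1/4$. The error enters through Lemma B.3 of Lei & Ying (2021), whose growth factor $2\beta$ should be $\beta/2$. With this repair their proof gives $c=2$, which (3.3) improves.

We also recover their Eq. (B.15), the last line before that lemma is used. Let $\mathbf u$ be a model minimizing $F_S$ and let $L\le n\beta/4$. Then (3.2) for $\mathbf u$, together with (A.3) below, gives

$$\mathbb E\big[F(\mathbf w_S)-\hat F_S\big]\le\frac{16L\,\mathbb E[\hat F_S]}{3n\beta}+L\,\mathbb E\big[\|\mathbf w_S-\mathbf u\|_2^2\big].\tag{3.4}$$

Hence the printed bound follows on any problem where the growth factor $2\beta$ does hold.

In the interpolation setting, (3.2) simplifies as follows.

**Corollary 2.** *Under Assumptions 1 and 2 with $L<n\beta$ and $\mathbb E[\hat F_S]=0$, every model satisfies $\mathbb E[F(\mathbf w_S)]\le\frac L\beta\mathbb E[F_S(\mathbf w_S)]$.*

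The following examples show that Theorem 1 is sharp. The calculations are in Appendix C.

**Example 1.** Let $f(w;z)=zw^2/2$ with $z\in\{\beta,L\}$. For all $n$ and $\beta\le L<n\beta$, this family shows that the factor $L/\beta$ in (3.2) and Corollary 2 cannot be lowered.

**Example 2.** Let $f(w;z)=(w-z)^2/2$. The sample mean attains equality in (3.2). Large multiples of it violate (1.1) for every $c\le1$.

**Example 3.** Let $f(\mathbf w;z)=Lw_z^2/2$ on $\mathbb R^2$, with $z$ uniform on $\{1,2\}$. The assumptions hold with $L=n\beta$, yet a model with zero training error can have positive risk. So the condition $L<n\beta$ is necessary. The same example refutes (1.1) for every $c$ if (3.1) is imposed only at fixed points.

## 4 APPLICATIONS

Lei & Ying (2021) obtain rates for stochastic gradient descent (SGD), coordinate descent and variance-reduced methods by inserting optimization bounds into (1.1) or their Eq. (B.15). Using (3.3) and (3.4) instead leaves the orders of those rates unchanged. Their Theorem 7 has an explicit constant, so we record its corrected form, which is proved in Appendix B.

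**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\beta\le L<n\beta$ and $\mathbb E[\hat F_S]=0$. Fix $\mathbf w_1$ and set $\mathbf w_{t+1}=\mathbf w_t-\beta L^{-2}\nabla f(\mathbf w_t;z_{i_t})$, with independent uniform indices $i_t$. Then*

$$\mathbb E[F(\mathbf w_{T+1})]\le\frac L\beta\Big(1-\frac{\beta^2}{L^2}\Big)^TF(\mathbf w_1).$$

## 5 CONCLUSIONS

Fast generalization under gradient dominance follows from two uses of the PL inequality: on a neighboring sample, and along gradient descent started at the algorithm's output. For a square-integrable output, the proof invokes the inequality only at these iterates. It would be interesting to verify it there for problems that are not globally gradient-dominated.

## A PROOF OF THEOREM 1

For a random vector $X$, write $\|X\|=(\mathbb E\|X\|_2^2)^{1/2}$. Set

$$\kappa=L/\beta,\qquad m=\mathbb E[\hat F_S],\qquad a(\mathbf v)=\mathbb E[F(\mathbf v)]-m,\qquad e(\mathbf v)=\mathbb E[F_S(\mathbf v)]-m.$$

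The functions $f(\cdot\,;z)$, $F_S-\hat F_S$ and $F-m$ are all $L$-smooth and nonnegative, the last because $F(\mathbf w)=\mathbb E[F_S(\mathbf w)]\ge m$ for fixed $\mathbf w$. Any such function $h$ satisfies

$$0\le h(\mathbf w')\le h(\mathbf w)+\langle\nabla h(\mathbf w),\mathbf w'-\mathbf w\rangle+\frac L2\|\mathbf w'-\mathbf w\|_2^2.\tag{A.1}$$

The choice $\mathbf w'=\mathbf w-\nabla h(\mathbf w)/L$ gives

$$\|\nabla h(\mathbf w)\|_2^2\le2Lh(\mathbf w).\tag{A.2}$$

In particular $h(\mathbf w)\le2h(0)+L\|\mathbf w\|_2^2$, so $a(\mathbf v)$ and $e(\mathbf v)$ are finite when $\|\mathbf v\|<\infty$.

Now take expectations in (A.1) with $h=F-m$. By Cauchy-Schwarz and (A.2), any two models satisfy $a(\mathbf v')\le a(\mathbf v)+\sqrt{2La(\mathbf v)}\,\|\mathbf v'-\mathbf v\|+\frac L2\|\mathbf v'-\mathbf v\|^2$. The right side is a perfect square, so

$$\sqrt{a(\mathbf v')}\le\sqrt{a(\mathbf v)}+\sqrt{L/2}\,\|\mathbf v'-\mathbf v\|.\tag{A.3}$$

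Both lemmas below are stated under Assumptions 1 and 2.

**Lemma A.1** (Replacing one example). *If $\mathbf v$ is a model with $\|\mathbf v\|<\infty$, then $a=a(\mathbf v)$ and $e=e(\mathbf v)$ satisfy*

$$\sqrt{na/\kappa}\le\sqrt{a+2m}+n\sqrt e.$$

*Proof.* Independently draw a uniform index $I$ and an example $\tilde z\sim\rho$. Let $S'$ be $S$ with $z_I$ replaced by $\tilde z$, so that

$$nF_{S'}=nF_S+f(\cdot\,;\tilde z)-f(\cdot\,;z_I).\tag{A.4}$$

The sample $S'$ has the same law as $S$. Moreover, $\mathbf v$ is a function of $S'$ and the seed $(\xi,I,z_I)$, which is independent of $S'$. Thus (3.1) applies to the pair $(S',\mathbf v)$ and gives

$$\frac1{2\beta}\|\nabla F_{S'}(\mathbf v)\|^2\ge\mathbb E[F_{S'}(\mathbf v)]-m=e+\frac{a-e}n\ge\frac an.$$

Put $G=\nabla F_S(\mathbf v)$, $X=\nabla f(\mathbf v;\tilde z)$ and $Y=\nabla f(\mathbf v;z_I)$. Given $(S,\xi,\tilde z)$, the vector $Y-G$ has mean zero, so it is orthogonal in mean square to $X$ and $G$. By (A.2),

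$$\|X-(Y-G)\|^2\le\|X\|^2+\|Y\|^2\le2L(a+e+2m),\qquad\|G\|^2\le2Le.$$

By (A.4) we have $n\nabla F_{S'}(\mathbf v)=(n-1)G+X-(Y-G)$. The triangle inequality now gives

$$\sqrt{na/\kappa}\le\frac{n\|\nabla F_{S'}(\mathbf v)\|}{\sqrt{2L}}\le(n-1)\sqrt e+\sqrt{a+e+2m}\le n\sqrt e+\sqrt{a+2m}.\qquad\square$$

**Lemma A.2** (Taking one gradient step). *Let $\theta\in(0,1)$ and $\eta=2(1-\theta)/L$. Starting from a model with $\|\mathbf v_0\|<\infty$, set $\mathbf v_{t+1}=\mathbf v_t-\eta\nabla F_S(\mathbf v_t)$, $a_t=a(\mathbf v_t)$ and $e_t=e(\mathbf v_t)$. Then $e_t\to0$ and*

$$\sqrt{a_t}-\sqrt{a_{t+1}}\le\frac{\sqrt\kappa}\theta\big(\sqrt{e_t}-\sqrt{e_{t+1}}\big).$$

*Proof.* Put $g_t=\|\nabla F_S(\mathbf v_t)\|$. By (3.1) and (A.2), $2\beta e_t\le g_t^2\le2Le_t$, so by induction every $\|\mathbf v_t\|$ is finite. Taking expectations in (A.1) with $h=F_S-\hat F_S$ gives

$$e_t-e_{t+1}\ge\theta\eta g_t^2\ge\theta\eta g_t\sqrt{2\beta e_t}\ge2\theta\eta\beta e_t.\tag{A.5}$$

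Hence $e_t$ decreases to zero. If $e_t=0$, then $g_t=0$ and both sides of the claim vanish. Otherwise, (A.3) and (A.5) yield

$$\sqrt{a_t}-\sqrt{a_{t+1}}\le\sqrt{L/2}\;\eta g_t\le\frac{\sqrt\kappa}\theta\cdot\frac{e_t-e_{t+1}}{2\sqrt{e_t}}\le\frac{\sqrt\kappa}\theta\big(\sqrt{e_t}-\sqrt{e_{t+1}}\big).\qquad\square$$

*Proof of Theorem 1.* Suppose first that $\|\mathbf w_S\|<\infty$, and take $\mathbf v_0=\mathbf w_S$. Summing Lemma A.2 gives

$$\sqrt{a_0}\le\sqrt{a_t}+\sqrt{\kappa e_0}/\theta\qquad\text{for all }t.$$

Since $n>\kappa$ and $e_t\to0$, Lemma A.1 shows that $(a_t)$ is bounded and that $\bar a=\limsup_t a_t$ satisfies $n\bar a/\kappa\le\bar a+2m$. That is, $\bar a\le2\kappa m/(n-\kappa)$. Letting $t\to\infty$ and then $\theta\to1$ proves (3.2).

For a general model, apply this to $\mathbf w^R=\mathbf w_S\mathbf 1\{\|\mathbf w_S\|_2\le R\}$ and let $R\to\infty$. Fatou's lemma gives $a(\mathbf w_S)\le\liminf_R a(\mathbf w^R)$, and dominated convergence gives

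$$e(\mathbf w^R)\le e(\mathbf w_S)+\mathbb E\big[F_S(0)\mathbf 1\{\|\mathbf w_S\|_2>R\}\big]\to e(\mathbf w_S).$$

Finally, $L\le n\beta/4$ implies $2L/(n\beta-L)\le8L/(3n\beta)$. Squaring (3.2) and using $(x+y)^2\le6x^2+\frac65y^2$ gives (3.3). $\square$

## B PROOF OF THEOREM 3

We use the recursion of Lei & Ying (2021, Eq. (D.4)). Put $\eta=\beta/L^2$. Since $m=0$, inequalities (A.1), (A.2) and (3.1) give

$$e(\mathbf w_{t+1})\le e(\mathbf w_t)-\eta\|\nabla F_S(\mathbf w_t)\|^2+L^2\eta^2e(\mathbf w_t)\le\Big(1-\frac{\beta^2}{L^2}\Big)e(\mathbf w_t).$$

Iterate from $e(\mathbf w_1)=F(\mathbf w_1)$ and apply Corollary 2. $\square$

## C DISCUSSIONS OF EXAMPLES

We use the notation of Appendix A. In each example, $F_S$ is a nonnegative quadratic whose nonzero Hessian eigenvalues are at least $\beta$. The PL inequality therefore holds for every sample and every point.

### C.1 DISCUSSION OF EXAMPLE 1

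Let $z=\beta$ with probability $p\in(0,1)$, and $z=L$ otherwise. Set $w_S=1$ if all $z_i$ equal $\beta$, and $w_S=0$ otherwise. Then

$$m=0,\qquad e=\frac{p^n\beta}2,\qquad a=\frac{p^n\big(p\beta+(1-p)L\big)}2.$$

Thus $a/e\to L/\beta$ as $p\to0$.

### C.2 DISCUSSION OF EXAMPLE 2

Here $L=\beta=1$. Let $z$ have mean zero and variance one, let $n\ge4$, and set $w_S=\frac{1+s}n\sum_iz_i$ with $s\ge0$. Then

$$m=\frac{n-1}{2n},\qquad e=\frac{s^2}{2n},\qquad a=\frac{1+(1+s)^2}{2n}.$$

For $s=0$ we get $a=1/n=2m/(n-1)$, which is equality in (3.2). In general $a-e=(1+s)/n$, which is unbounded in $s$ while $m$ stays fixed. Hence (1.1) fails for every $c\le1$, whatever constant replaces $16$.

### C.3 DISCUSSION OF EXAMPLE 3

The Hessian eigenvalues of $F_S$ are integer multiples of $L/n$, so we may take $\beta=L/n$. Set $\mathbf w_S=(0,1)$ if all $z_i$ equal $1$, and $\mathbf w_S=0$ otherwise. Then $m=e=0$, but $a=2^{-n}L/4>0$.

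For a fixed $\mathbf w$, Jensen's inequality gives

$$\mathbb E\|\nabla F_S(\mathbf w)\|_2^2\ge\|\nabla F(\mathbf w)\|_2^2=\frac{L^2}4\|\mathbf w\|_2^2=L\,\mathbb E[F_S(\mathbf w)].$$

So (3.1), restricted to fixed points, holds with $\beta=L/2$. For $n\ge8$ this value satisfies $L\le n\beta/4$, and the model above violates (1.1) for every $c$.
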